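\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert#1\Vert_\infty}

\title{Sharp Limits for Virtuous Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In global optimization, a function such as $w^p$ ($0<p<1$) can be made tractable near $0$ by its $\delta$-smoothing $g$, which substitutes a cubic on $[0,\delta]$. We determine how much better any other underestimator can be. We consider continuous, nondecreasing, concave $f$ on $[0,+\infty)$, with $f(0)=0$, whose third derivative exists and is nonincreasing on $(0,+\infty)$. Errors and derivatives are measured in the supremum norm. Our main results are as follows:
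(i) every underestimator of $f$ that is as accurate as $g$ has first, second and third derivatives at least $0.8011\ldots$, $0.6512\ldots$ and $16/27$ times as large as those of $g$;
(ii) every underestimator whose third derivative is no larger than that of $g$ has at least $27/64$ of the error of $g$;
(iii) these four constants are best possible over the class, even among increasing, concave, twice continuously differentiable underestimators that vanish at $0$;
(iv) no positive constant works in (ii) if the first two derivatives are constrained in place of the third.
Xu, Lee and Skipper observed that tolerances on the error and on the slope may leave no valid choice of $\delta$. Result (i) shows that a different smoothing can then save less than $20\%$ of the slope.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Solvers for mixed-integer nonlinear optimization pass their continuous subproblems to algorithms that expect derivatives of moderate size. A term like $f(w)=\sqrt w$ violates this expectation at $w=0$, a value that integer variables often force. So modelers replace $f$ with a smoother function $\phi$. When a valid bound on the global optimum is wanted, it is useful to have $\phi\le f$.

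Two requirements compete. The error $\norm{f-\phi}$ should be small, because it governs the quality of the bound. The derivatives of $\phi$ should also be small. The first two enter the gradients and Hessians that the solver evaluates, and the third governs how far a Newton model can be trusted.

The $\delta$-smoothing, also called virtuous smoothing, has a single parameter with which to balance these requirements. Xu, Lee and Skipper \cite[\S3.4]{XLS} point out that there may be no $\delta$ meeting both a tolerance on the error and a tolerance on the derivative at $0$. This raises the question of whether the cubic is to blame. We might hope to do much better with a higher degree, with more pieces, or with a construction fitted to the particular $f$. We find exactly how much can be gained by such means, in the worst case over $f$, for each of the first three derivatives. The list ends there, because the third derivative of the $\delta$-smoothing generally jumps at $\delta$.

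\subsection{Prior work}
D'Ambrosio, Fampa, Lee and Vigerske \cite{DFLV} introduced the cubic smoothing $g$ for square roots. Lee and Skipper \cite{LS} defined it for general $f$ and studied root functions. Xu, Lee and Skipper \cite{XLS} identified a decreasing third derivative as the key hypothesis. Under it, they proved that:
\begin{itemize}
\item[(i)] $g$ underestimates $f$;
\item[(ii)] $g'(0)$ decreases with $\delta$, and $\norm{f-g}$ increases with $\delta$;
\item[(iii)] $g$ dominates the shift $f(w+\lambda)-f(\lambda)$ having the same slope at $0$, provided that $f$ is also increasing and strictly concave, with $f'''\ge0$ on $(0,2\delta)$.
\end{itemize}
These results compare $g$ with $f$, with other $\delta$-smoothings, and with one rival. They do not bound what an arbitrary underestimator can achieve.

The closest lower bounds that we know are due to Samakhoana and Grimmer. They characterized the optimal smoothings of sublinear functions \cite{SG1}, and they proved that LogSumExp is within a constant factor of the best smoothing of the maximum \cite{SG2}. Their functions are Lipschitz and positively homogeneous of degree one, and they measure smoothness by the second derivative. Our functions may have infinite slope and need not have any scaling symmetry. In approximation theory, near-optimality of a specific approximant is related to the realization of a $K$-functional (see \cite{KT}, for example), where the constants are usually left unspecified.

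We use two classical ideas. Proposition~\ref{prop:mix} is a local form of Williamson's representation of multiply monotone functions \cite{Wil}. Bounding a derivative from below by a divided difference is standard in work on Landau--Kolmogorov inequalities. In particular, the points $3/4$ and $9/4$ in \S\ref{sec:k3}, and the spline $P_0$ in \S\ref{sec:sharp1}, come from the extremal function for Matorin's inequality on the half-line \cite{Mat,Sch}. All of our proofs are self-contained.

\subsection{Definitions and main results}\label{sec:def}
Let $f$ be defined on $I:=[0,U)$, where $0<U\le+\infty$, and let $0<\delta<U$.

\begin{definition}[\cite{LS,XLS}]
Suppose that $f(0)=0$ and that $f''(\delta)$ exists. The \emph{$\delta$-smoothing} $g$ of $f$ equals $f$ on $[\delta,U)$. On $[0,\delta]$, it is the unique cubic
\[
g(w)=g_1w+\tfrac12g_2w^2+\tfrac16g_3w^3
\]
having $g^{(j)}(\delta)=f^{(j)}(\delta)$ for $j=0,1,2$.
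\end{definition}

The map $f\mapsto g$ is linear. Our lower bounds need only local hypotheses on $f$.

\begin{definition}
We call $f$ \emph{$\delta$-admissible} if
\begin{itemize}
\item $f(0)=0$, and $f$ is continuous on $[0,\delta]$;
\item $f'''$ exists and is nonincreasing on $(0,\delta]$;
\item $f'(\delta)\ge0$, $f''(\delta)\le0$ and $f'''(\delta)\ge0$.
\end{itemize}
\end{definition}

A function as in the abstract is $\delta$-admissible for every $\delta>0$. Indeed, a negative value of the nonincreasing function $f'''$ would force $f'(w)\to-\infty$ as $w\to+\infty$. Our examples will satisfy stronger conditions.

\begin{definition}
A continuous $f$ on $[0,+\infty)$ is \emph{root-like} if $f(0)=0$, $f'(0^+)=+\infty$, and $f$ is $C^\infty$ on $(0,+\infty)$, with $f'>0$, $f''<0$, $f'''>0$ and $f^{(4)}<0$. A \emph{virtuous underestimator} of $f$ is an increasing, strictly concave $\phi\in C^2[0,+\infty)$ such that $\phi''$ is Lipschitz, $\phi(0)=0$, $\phi\le f$, and $\phi=f$ outside a bounded interval.
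\end{definition}

We write $\norm{\cdot}$ for the supremum norm on $I$. For $k\ge1$, we take $\norm{\phi^{(k)}}$ to mean the least Lipschitz constant of $\phi^{(k-1)}$. It is $+\infty$ if $\phi^{(k-1)}$ does not exist or is not Lipschitz. We will see that $\norm{g^{(k)}}=|g_k|$ for $k=1,2,3$, whenever $f$ is admissible for every $\delta$.

Let $\rho_0=0.81706\ldots$ be the positive solution of
\begin{equation}\label{eq:rho}
\rho^{-3}+(1+\rho)^{-3}=2,
\end{equation}
and put
\[
\gamma:=\frac{1+\rho_0}{\rho_0(1+\rho_0+\rho_0^2)}=0.89505\ldots,
\qquad \beta:=\sqrt[3]{3/2}=1.14471\ldots.
\]
Our constants are
\[
\kappa_1:=\gamma^2=0.8011\ldots,\qquad
\kappa_2:=\tfrac92(\beta-1)=0.6512\ldots,\qquad
\kappa_3:=\tfrac{16}{27}=0.5925\ldots.
\]
The following table summarizes the results. Each entry is an infimum over root-like $f$ and over all $\phi\le f$ satisfying the stated constraint. No entry changes if $\phi$ must be a virtuous underestimator.
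\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|ccc}
\text{ratio}&\text{constraint}&k=1&k=2&k=3\\ \hline
\norm{\phi^{(k)}}/\norm{g^{(k)}}&\norm{f-\phi}\le\norm{f-g}&\kappa_1&\kappa_2&16/27\\
\norm{f-\phi}/\norm{f-g}&\norm{\phi^{(k)}}\le\norm{g^{(k)}}&0&0&27/64
\end{array}
\]

Replacing $f(w)$ and $\phi(w)$ by $f(\delta w)$ and $\phi(\delta w)$ preserves errors and multiplies all $k$-th derivatives by $\delta^k$. So we take $\delta=1$ in the proofs of the theorems.

In \S\ref{sec:structure}, we write $f$ as a mixture of truncated cubics and reduce our problem to a choice of interpolation nodes. In \S\ref{sec:deriv} and \S\ref{sec:error}, we prove the lower bounds in the first and second rows of the table. In \S\ref{sec:sharp}, we construct examples matching all six entries. We close in \S\ref{sec:concl}.

\section{General structure of $\delta$-smoothing}\label{sec:structure}
In \S\ref{sec:mix}, we describe how smoothing acts on a mixture, and we deduce the shape of the error. In \S\ref{sec:dd}, we give the criterion behind our lower bounds. Throughout, $u_+:=\max\{u,0\}$, and
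\[
\Phi(w):=1-(1-w)_+^3,\qquad \Phi_s(w):=\Phi(sw),\qquad B(w):=w(1-w)^2 .
\]
The function $\Phi$ is $C^2$, nondecreasing and concave. For $k=1,2,3$, the value of $|\Phi^{(k)}(0)|$ is $3,6,6$, respectively.

\subsection{Mixtures of truncated cubics}\label{sec:mix}

\begin{proposition}\label{prop:mix}
Let $f$ be $1$-admissible, with $1$-smoothing $g$. There are a measure $\mu\ge0$ on $[1,+\infty)$, of finite mass $m$, and a function $r$ such that
\[
f=r+\int\Phi_s\,d\mu(s),\qquad g=r+m\Phi .
\]
On $[0,1]$, we have $r(w)=r_1w-\frac12r_2w^2$, with $r_1\ge r_2\ge0$ and $r''=f''(1)$. On $[1,U)$, we have $r=f-m$. Consequently,
\begin{equation}\label{eq:gk}
g_1=r_1+3m,\qquad -g_2=r_2+6m,\qquad g_3=6m .
\end{equation}
\end{proposition}

\begin{proof}
A monotone derivative has no jumps, so $f'''$ is continuous on $(0,1]$. The function equal to $f'''(1/s)$ for $s\ge1$, and to $0$ for $s<1$, is nondecreasing and right-continuous. Write its Stieltjes measure as $6s^3\,d\mu(s)$. Then
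\[
f'''(u)=\int_{[1,1/u]}6s^3\,d\mu(s),\qquad 0<u\le1 .
\]
Let $T$ be the quadratic Taylor polynomial of $f$ at $1$. By Taylor's formula and Tonelli's theorem,
\[
f(w)=T(w)-\int_w^1\frac{(u-w)^2}{2}f'''(u)\,du=T(w)-\int(1-sw)_+^3\,d\mu(s),\qquad 0<w\le1 .
\]
Letting $w\to0^+$ gives $m=T(0)<+\infty$.

Define $r:=T-m$ on $[0,1]$ and $r:=f-m$ on $[1,U)$. Then the formula for $f$ holds, with $r_2=-f''(1)$ and $r_1=f'(1)+r_2$. On $[0,1]$, the cubic $r+m\Phi=T-m(1-w)^3$ vanishes at $0$ and matches $f$ to second order at $1$. So it is $g$.
\end{proof}

It follows that $|g_k|$ is the maximum of $|g^{(k)}|$ on the cubic piece. If $f$ is admissible for every $\delta$, then $|f'|$, $|f''|$ and $f'''$ are all nonincreasing. Also $g_3\ge6\mu(\{1\})=f'''(1)$. In that case $\norm{g^{(k)}}=|g_k|$, as stated in \S\ref{sec:def}.

\begin{lemma}\label{lem:shape}
Let $f$ be $1$-admissible, and put $F:=f-g$. Then $F/B$ is nonnegative and nonincreasing on $(0,1)$. Moreover, $\norm{f-g}=F(a)$ for some $a\in(0,1/3]$.
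\end{lemma}

\begin{proof}
We have $F=\int(\Phi_s-\Phi)\,d\mu(s)$, and for $0<w<1$,
\[
\frac{\Phi(sw)-\Phi(w)}{B(w)}=3\int_1^s\left(\frac{(1-\sigma w)_+}{1-w}\right)^2d\sigma .
\]
For $\sigma\ge1$, the integrand is nonincreasing in $w$. This gives the first claim. Since $B$ decreases on $[1/3,1]$, the function $F$ is nonincreasing there. Finally, $F$ is continuous on $[0,1]$, and it vanishes at $0$ and on $[1,U)$.
\end{proof}

\subsection{Divided differences}\label{sec:dd}
Given nodes $0=x_0<x_1<\dots<x_k$ in $I$, define
\[
\Lambda(\psi):=(-1)^{k-1}k!\,\psi[x_0,\dots,x_k]=\sum_{i=0}^kc_i\psi(x_i),
\qquad c_i:=\frac{(-1)^{k-1}k!}{\prod_{j\ne i}(x_i-x_j)} .
\]
The coefficient $c_i$ is positive for odd $i$ and negative for even $i$, and $\sum_ic_i=0$. Put
\[
N:=\sum_{i\text{ odd}}c_i=-\sum_{i\text{ even}}c_i .
\]
If $\psi^{(k-1)}$ is Lipschitz, then $k!\,\psi[x_0,\dots,x_k]$ is a weighted average of $\psi^{(k)}$. Therefore every $\phi\le f$ of finite error satisfies
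\begin{equation}\label{eq:test}
\norm{\phi^{(k)}}\ \ge\ \Lambda(\phi)\ \ge\ \Lambda(f)-N\norm{f-\phi}.
\end{equation}

\begin{lemma}\label{lem:crit}
Let $f$ be $1$-admissible, with $r$ as in Proposition~\ref{prop:mix} and $a$ as in Lemma~\ref{lem:shape}. Let $k\in\{1,2,3\}$ and $\kappa>0$. Suppose that some choice of nodes satisfies
\begin{align}
\Lambda(r)&\ge\kappa\,|r^{(k)}(0)|,\tag{R}\label{eq:R}\\
\Lambda(\Phi_s)-N\bigl(\Phi(sa)-\Phi(a)\bigr)&\ge\kappa\,|\Phi^{(k)}(0)|\quad\text{for all }s\ge1.\tag{S}\label{eq:S}
\end{align}
Then $\norm{\phi^{(k)}}\ge\kappa|g_k|$ for every $\phi\le f$ having $\norm{f-\phi}\le\norm{f-g}$.
\end{lemma}

\begin{proof}
By \eqref{eq:test}, we have $\norm{\phi^{(k)}}\ge\Lambda(f)-NF(a)$. The right-hand side is $\Lambda(r)$ plus the $\mu$-integral of the left-hand side of \eqref{eq:S}. By \eqref{eq:gk}, $|g_k|=|r^{(k)}(0)|+m|\Phi^{(k)}(0)|$, and the result follows.
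\end{proof}

The nodes may depend on $a$, but the same nodes must serve for every $s$. It would not be enough to prove the final bound for each $\Phi_s$ separately, since a mixture could be much easier to approximate than its components.

\section{Lower bounds for the derivatives}\label{sec:deriv}
The following theorem is our main result. It places no restriction on the form or the shape of the competing underestimator.

\begin{theorem}\label{thm:main}
Let $f$ be $\delta$-admissible on $I=[0,U)$, with $\delta$-smoothing $g$, and let $k\in\{1,2,3\}$. If $k=3$, assume also that $9\delta/4<U$ and that $f'''$ exists and is nonnegative on $[\delta,9\delta/4]$. Suppose that $\phi:I\to\mathbb R$ satisfies
\begin{itemize}
\item $\phi\le f$;
\item $\norm{f-\phi}\le\norm{f-g}$.
\end{itemize}
Then $\norm{\phi^{(k)}}\ge\kappa_k|g_k|$.
\end{theorem}

In \S\S\ref{sec:k1}--\ref{sec:k3}, we prove the theorem by finding nodes for Lemma~\ref{lem:crit}, for each $k$ and each $a\in(0,1/3]$. In \S\ref{sec:tol}, we return to the matter of incompatible tolerances.

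\subsection{The first derivative}\label{sec:k1}
For $0<\rho<1$, put
\[
S:=1+\rho+\rho^2,\qquad E(\rho):=\max_{u\ge0}\bigl(\Phi(u)-\Phi(\rho^2u)\bigr).
\]
For $u<1$, the derivative of the maximand has the sign of $(1-u)-\rho(1-\rho^2u)=(1-\rho)(1-Su)$. For $u\ge1$, the derivative is nonpositive. So the maximum is attained at $u=1/S$, and
\begin{equation}\label{eq:E}
E(\rho)=\frac{(1-\rho^3)(1+\rho)^3}{S^3}=1-\frac{\rho^2(3+4\rho+2\rho^2)}{S^2},
\qquad E'(\rho)=-\frac{6\rho(1+\rho)^2}{S^3}.
\end{equation}
Thus $E$ decreases from $1$ to $0$. We also use $H(u):=3u^2-2u^3$. It increases on $[0,1]$, where
\[
H(1-u)=1-H(u),\qquad \Phi(u)-H(u)=3u(1-u)^2 .
\]

\begin{lemma}\label{lem:gamma}
For $0<\rho<1$, we have $H(\gamma\rho)\le1-E(\rho)$. Equality holds at $\rho=\rho_0$.
\end{lemma}

\begin{proof}
Let $D(\rho):=1-E(\rho)-H(\gamma\rho)$. At $\rho=\rho_0$, the number $v:=\gamma\rho$ satisfies $v=(1+\rho)/S$ and $1-v=\rho^2/S$. So at that point, by \eqref{eq:rho} and \eqref{eq:E},
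\begin{align*}
D&=H(1-v)-E=\frac{2\rho^3(1+\rho)^3-\rho^3-(1+\rho)^3}{S^3}=0,\\
D'&=\frac{6\rho v^2}{S}-6\gamma v(1-v)=0 .
\end{align*}
For general $\rho$, expanding gives
\begin{align*}
\frac{S^2D(\rho)}{\rho^4}={}&\frac{3(1-\gamma^2)}{\rho^2}+\frac{2(1-\gamma)(2+2\gamma-\gamma^2)}{\rho}+(2-9\gamma^2+4\gamma^3)\\
&-6\gamma^2(1-\gamma)\rho+\gamma^2(4\gamma-3)\rho^2+2\gamma^3\rho^3 .
\end{align*}
Because $3/4<\gamma<1$, each term on the right is convex for $\rho>0$. A convex function with a double zero is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k=1$]
Choose $\rho\in(0,1)$ with $E(\rho)=H(a)$, and use the nodes $0$ and $x:=\rho^2a$. Then $N=1/x$. Lemma~\ref{lem:gamma} gives $H(\gamma\rho)\le H(1-a)$, so $\gamma\rho\le1-a$. For every $s\ge1$,
\[
\Phi(sx)-\Phi(sa)+\Phi(a)\ge\Phi(a)-E(\rho)=3a(1-a)^2\ge3\gamma^2\rho^2a=3\kappa_1x .
\]
Dividing by $x$ gives \eqref{eq:S}. Because $x\le1/3$, we also have $\Lambda(r)=r_1-r_2x/2\ge\frac56r_1\ge\kappa_1r_1$, which is \eqref{eq:R}.
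\end{proof}

\subsection{The second derivative}\label{sec:k2}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k=2$]
We use nodes $0<x<y\le1$, so $\Lambda(r)=r_2$ and \eqref{eq:R} holds. Here $N=2/(x(y-x))$. After division by $N$, condition \eqref{eq:S} reads
\begin{equation}\label{eq:S2}
\Phi(a)-A(s)\ge3\kappa_2\,x(y-x),\qquad\text{where }A(s):=\Phi(sa)-\Phi(sx)+\frac xy\,\Phi(sy).
\end{equation}

\emph{Case 1: $a\le1/4$.} Take $x:=a$ and $y:=5/7$. Then $A(s)\le1.4a$. Since $3\kappa_2<1.96$, it suffices to check that
\[
3-3a+a^2-1.4\ge1.96\left(\tfrac57-a\right),\qquad\text{that is,}\qquad a^2-1.04a+0.2\ge0 .
\]
This quadratic decreases on $[0,1/4]$, and its value at $1/4$ is $0.0025$.

\emph{Case 2: $1/4\le a\le1/3$.} Put
\begin{equation}\label{eq:XW}
X:=\frac{1-a}{2\beta},\qquad W:=1-2X,\qquad t:=\frac aW .
\end{equation}
Since $\beta>9/8$, we have $0<X<1/3<W<1$, and hence $t<1$. Take $x:=tX$ and $y:=3tX$. In terms of $\sigma:=st$,
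\begin{align*}
A&=\Phi(\sigma W)-\Phi(\sigma X)+\tfrac13\Phi(3\sigma X),\\
\frac13\frac{dA}{d\sigma}&=W(1-\sigma W)_+^2-X(1-\sigma X)_+^2+X(1-3\sigma X)_+^2 .
\end{align*}
The derivative is zero for $\sigma\ge1/X$. For $0<\sigma<1/X$, its quotient by $(1-\sigma X)^2$ is nonincreasing, because $W$ and $3X$ exceed $X$. At $\sigma=1$, the right-hand side is $4X^2W-X(4X-8X^2)=0$. So $A$ is greatest at $\sigma=1$, which gives
\[
A(s)\le\Phi(W)-6X^2+8X^3 .
\]
By the choice of $X$,
\begin{equation}\label{eq:4X}
\Phi(W)-\Phi(a)=(2\beta X)^3-(2X)^3=4X^3 .
\end{equation}
Therefore $\Phi(a)-A(s)\ge6X^2W$. The right-hand side of \eqref{eq:S2} is $6\kappa_2t^2X^2$, so it remains to see that $W/t^2\ge\kappa_2$. We have $W=(\beta-1+a)/\beta$. The inequality of arithmetic and geometric means now gives
\begin{equation}\label{eq:amgm}
\frac W{t^2}=\frac{W^3}{a^2}=\frac{2}{3a^2}\left((\beta-1)+\frac a2+\frac a2\right)^3\ge\frac92(\beta-1)=\kappa_2 .
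\end{equation}
\end{proof}

For later use, we note that equality holds in \eqref{eq:amgm} at $a=2(\beta-1)$, which lies in $[1/4,1/3]$.

\subsection{The third derivative}\label{sec:k3}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $k=3$]
We use the nodes $0,a,3/4,9/4$. By the additional hypothesis, $r$ is $C^2$ on $[0,9/4]$ and $r''$ is nondecreasing there. Hence $\Lambda(r)\ge0=r'''(0)$, which is \eqref{eq:R}.

For these nodes,
\[
c_0=-\frac{32}{9a},\qquad c_2=-\frac{32}{9}\cdot\frac{6}{3-4a},\qquad N=c_1+c_3=-c_0-c_2 .
\]
Since $c_2<0<c_3$, and $\Phi$ is nondecreasing with values in $[0,1]$,
\[
\Lambda(\Phi_s)-N\Phi(sa)=c_2\Phi(3s/4)+c_3\bigl(\Phi(9s/4)-\Phi(sa)\bigr)\ge c_2 .
\]
So the left-hand side of \eqref{eq:S} is at least
\begin{align*}
c_2+N\Phi(a)&=-c_0\Phi(a)+c_2(1-a)^3\\
&=\frac{32}9\left(3-3a+a^2-\frac{6(1-a)^3}{3-4a}\right)
=\frac{32}9\left(1+\frac{a(1-a)(1-2a)}{3-4a}\right).
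\end{align*}
This is at least $32/9=6\kappa_3$.
\end{proof}

\subsection{Incompatible tolerances}\label{sec:tol}
Theorem~\ref{thm:main} uses the same $\delta$ for all three derivatives. So whatever tolerances some underestimator can meet, one $\delta$-smoothing nearly meets all of them.

\begin{corollary}\label{cor:tol}
Let $f$, on $[0,+\infty)$, be admissible for every $\delta>0$. Let $\epsilon>0$ be at most the error of some $\delta$-smoothing of $f$. Then there is a $\delta$ such that $\norm{f-g}=\epsilon$ and
\[
\norm{g'}\le1.25\,\norm{\phi'},\qquad
\norm{g''}\le1.54\,\norm{\phi''},\qquad
\norm{g'''}\le1.69\,\norm{\phi'''}
\]
for every $\phi\le f$ having $\norm{f-\phi}\le\epsilon$.
\end{corollary}

\begin{proof}
The error $\norm{f-g}$ is continuous in $\delta$. It is at most $f(\delta)$, so it tends to $0$ with $\delta$. Hence it takes the value $\epsilon$, and Theorem~\ref{thm:main} applies.
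\end{proof}

\begin{example}
The root functions $w^p$ ($0<p<1$) and the function $\operatorname{ArcSinh}(\sqrt w)$ are root-like, by the derivative calculations in \cite[\S2.3]{XLS}. So is the incremental entropy $w\log(1+1/w)$, which is increasing and has second derivative $-w^{-1}(1+w)^{-2}$. Corollary~\ref{cor:tol} applies to these functions and to their positive combinations. The entropy $-w\log w$ on $[0,1)$ satisfies the hypotheses of Theorem~\ref{thm:main}, for all three $k$, whenever $\delta\le1/e$.\hfill$\Diamond$
\end{example}

\section{Lower bound for the error}\label{sec:error}
We now reverse the comparison, fixing a bound on a derivative and asking how small the error can be. For the third derivative, we get another universal constant.

\begin{theorem}\label{thm:error}
Let $f$ be $\delta$-admissible on $I=[0,U)$, with $\delta$-smoothing $g$. Suppose that $\phi:I\to\mathbb R$ satisfies
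\begin{itemize}
\item $\phi\le f$;
\item $\norm{\phi'''}\le g_3$.
\end{itemize}
Then $\norm{f-\phi}\ge\frac{27}{64}\norm{f-g}$.
\end{theorem}

\begin{proof}
We may assume that $\norm{f-\phi}$ is finite. Take $F$ and $a$ from Lemma~\ref{lem:shape}. Put $x:=\min\{a,1/4\}$, and use the nodes $0,x,3/4,1$. Then
\[
N=-c_0-c_2=\frac8x+\frac{128}{3-4x}=\frac{24(1+4x)}{x(3-4x)} .
\]
Because $g$ is a cubic on $[0,1]$, we have $\Lambda(g)=g_3$. So \eqref{eq:test} gives $N\norm{f-\phi}\ge\Lambda(F)$.

Let $\alpha:=F(x)/B(x)\ge0$. By Lemma~\ref{lem:shape}, $F-\alpha B$ is nonpositive at $a$ and at $3/4$. It vanishes at $0$, $x$ and $1$. Since $c_2<0$, we get $\Lambda(F)\ge\alpha\Lambda(B)=6\alpha$. Thus
\[
\norm{f-\phi}\ge\alpha\,\frac{x(3-4x)}{4(1+4x)},\qquad\qquad \norm{f-g}\le\alpha B(a).
\]
If $a\ge1/4$, the first bound is $\alpha/16$ and the second is at most $4\alpha/27$, which proves the claim. If $a<1/4$, then $x=a$, and the identity
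\[
9(3-4a)-16(1+4a)(1-a)^2=(1-4a)\bigl((3-4a)^2+2\bigr)
\]
shows that the first bound is at least $4/9$ times the second. This suffices, because $4/9>27/64$.
\end{proof}

\section{Sharpness}\label{sec:sharp}
Our examples start from a single truncated cubic $\Phi_s$ with $s>1$. Its $1$-smoothing is $\Phi$, with error
\[
\epsilon_s:=\norm{\Phi_s-\Phi}=E(s^{-1/2})>0 .
\]
Of course $\Phi_s$ is not singular at $0$. In \S\ref{sec:reg}, we show how to pass from $\Phi_s$ to a root-like function. In \S\ref{sec:sharp1} and \S\ref{sec:sharp2}, we match the two rows of the table in \S\ref{sec:def}.

\subsection{Passing to root-like functions}\label{sec:reg}
By a \emph{model} for $\Phi_s$, we mean a Lipschitz function $\phi_0\le\Phi_s$ on $[0,+\infty)$ that vanishes at $0$, is $C^\infty$ near $0$, and equals $1$ outside a bounded interval.

\begin{lemma}\label{lem:reg}
Let $s>1$ and $\eta>0$, and let $\phi_0$ be a model for $\Phi_s$. Suppose that either
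\begin{itemize}
\item[(a)] $\phi_0$ is concave, and $K:=\{1,2,3\}$; or
\item[(b)] $\phi_0''$ exists and is Lipschitz, and $K:=\{3\}$.
\end{itemize}
Then there are a root-like $f$, with $1$-smoothing $g$, and a virtuous underestimator $\phi$ of $f$ such that
\begin{align*}
\norm{f-\phi}&\le\norm{\Phi_s-\phi_0}+\eta, &\norm{f-g}&\ge\epsilon_s-\eta,\\
\norm{\phi^{(k)}}&\le\norm{\phi_0^{(k)}}+\eta, &|g_k|&\ge|\Phi^{(k)}(0)|-\eta\qquad(k\in K).
\end{align*}
\end{lemma}

\begin{proof}
We first arrange for concavity. In case (a), put $f_1:=\Phi_s$ and $\phi_1:=\phi_0$. Being concave and eventually constant, $\phi_1$ is nondecreasing.

In case (b), choose $b\ge1$ so that $\phi_0=1$ on $[b,+\infty)$, and let $C:=\max\{\norm{\phi_0'},\norm{\phi_0''}\}$. For $0<\sigma\le1/(2b)$, the function $Q:=C\sigma^{-2}\Phi_\sigma$ has $Q'\ge C$ and $Q''\le-C$ on $[0,b]$. Put $f_1:=\Phi_s+Q$ and $\phi_1:=\phi_0+Q$. Then $\phi_1$ is nondecreasing and concave. Because $Q$ is a cubic on $[0,1]$, it is its own $1$-smoothing, so adding it changes neither error. It changes $g_3$ and the norm of the third derivative by at most $6C\sigma$. We fix $\sigma$ so that this is less than $\eta/2$.

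Next, we mollify. For $\tau>0$, let $\chi$ be a $C^\infty$ probability density supported in $[1,1+\tau]$, and define
\[
(M\psi)(w):=\int\psi(uw)\chi(u)\,du .
\]
The operator $M$ preserves order, monotonicity, concavity and the value at $0$, and
\[
\norm{M\psi}\le\norm{\psi},\qquad\norm{(M\psi)^{(k)}}\le(1+\tau)^k\norm{\psi^{(k)}} .
\]
The functions $Mf_1$ and $M\phi_1$ are $C^\infty$ on $[0,+\infty)$. Outside a bounded interval, they equal the same constant. Also, $Mf_1$ is a mixture of dilates of $\Phi$, so its third derivative is nonnegative and nonincreasing.

Let $q$ be the $1$-smoothing of $\sqrt w$, which is $(15w-10w^2+3w^3)/8$ on $[0,1]$. It is a virtuous underestimator of $\sqrt w$, and $q',q'',q'''$ are bounded. Put
\[
f:=Mf_1+\tau\sqrt w,\qquad \phi:=M\phi_1+\tau q .
\]
Then $f$ is root-like, and $\phi$ is a virtuous underestimator of $f$. As $\tau\to0^+$, we have $f\to f_1$ uniformly on $[0,1]$. Since $f_1$ is $C^2$, we also have $f^{(j)}(1)\to f_1^{(j)}(1)$ for $j\le2$. So the coefficients of $g$ tend to those of the $1$-smoothing of $f_1$. All of the stated inequalities therefore hold for small $\tau$.
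\end{proof}

We use the following family twice. For $0<Y<1$, let
\[
\psi_Y(u):=\Phi(u)-u(Y-u)_+^2 .
\]
This function is $C^1$. It equals $(3-Y^2)u-(3-2Y)u^2$ on $[0,Y]$, and it equals $\Phi$ beyond $Y$. So it is concave, and
\begin{equation}\label{eq:psi}
\norm{\psi_Y'}=3-Y^2,\qquad\norm{\psi_Y''}=6-4Y,\qquad\norm{\Phi-\psi_Y}=\tfrac4{27}Y^3 .
\end{equation}

\subsection{Smaller derivatives at the same error}\label{sec:sharp1}

\begin{theorem}\label{thm:sharp1}
Let $k\in\{1,2,3\}$, $\kappa>\kappa_k$ and $\delta>0$. There are a root-like $f$, with $\delta$-smoothing $g$, and a virtuous underestimator $\phi$ of $f$ such that
\[
\norm{f-\phi}\le\norm{f-g}\qquad\text{and}\qquad\norm{\phi^{(k)}}<\kappa|g_k| .
\]
\end{theorem}

\begin{proof}
We will find $s>1$ and a model $\phi_0$ for $\Phi_s$ such that
\begin{equation}\label{eq:goal}
\norm{\Phi_s-\phi_0}\le\epsilon_s,\qquad\norm{\phi_0^{(k)}}<\kappa|\Phi^{(k)}(0)| .
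\end{equation}
The model will be concave for $k=1,2$, and it will have a Lipschitz second derivative for $k=3$. This is enough. Moving $\phi_0$ slightly toward $\Phi_s$, by a convex combination, makes both inequalities strict, and then Lemma~\ref{lem:reg} applies with small $\eta$.

\emph{The case $k=1$.} Take $s:=\rho_0^{-2}$ and $\phi_0(w):=\min\{3\gamma^2w,\Phi_s(w)\}$. Then $\norm{\phi_0'}=3\kappa_1$. With $v:=\gamma\rho_0$ and $u:=sw$, the error is
\[
\max_{u\ge0}\bigl(\Phi(u)-3v^2u\bigr)=1-H(v),
\]
attained at $u=1-v$. By the equality in Lemma~\ref{lem:gamma}, this is $E(\rho_0)=\epsilon_s$.

\emph{The case $k=2$.} Put $a:=2(\beta-1)$, and define $X,W,t$ by \eqref{eq:XW}. Take $s:=1/t$ and $\phi_0(w):=\psi_{3X}(sw)$. By \eqref{eq:psi} and the equality in \eqref{eq:amgm}, we have $\norm{\phi_0''}=6W/t^2=6\kappa_2$. By \eqref{eq:psi} and \eqref{eq:4X}, the error is
\[
4X^3=\Phi(W)-\Phi(a)=\Phi_s(a)-\Phi(a)\le\epsilon_s .
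\]

\emph{The case $k=3$.} Let $P_0(w):=3w(1-4w/9)^2$ on $[0,9/4]$. This cubic rises from $0$ to $1$ at $3/4$, and it falls back to $0$ at $9/4$. Its derivative vanishes at both of these points. Continue the arc over $[3/4,9/4]$ to the right by repeated reflection. The result is a $C^2$ function $P_0:[0,+\infty)\to[0,1]$ having $\norm{P_0'''}=32/9$.

Fix a $C^\infty$ function $\zeta:[0,+\infty)\to[0,1]$ that is $1$ on $[0,1]$ and $0$ on $[2,+\infty)$. For $b\ge1$ and $0<\theta<1$, define
\[
P(w):=1-\bigl(1-P_0(w)\bigr)\zeta(w/b),\qquad
\phi_0(w):=(1-\theta)P\bigl((1+\theta)w\bigr)+\theta\Phi(w).
\]
By the Leibniz rule, $\norm{P'''}\le32/9+O(1/b)$. Since $32/9=6\kappa_3$, we can fix $b$ large and $\theta$ small so that $\norm{\phi_0'''}<6\kappa$.

Now $\phi_0'(0)=3(1+\theta-\theta^2)>3$, so $\phi_0\ge\Phi$ on some interval $[0,d]$ with $d>0$. On $[d,+\infty)$, we have $\phi_0\ge\theta\Phi(d)$. Choose $s\ge\norm{\phi_0'}$ so large that $\Phi(1/s)\le\theta\Phi(d)$. Then $\phi_0(w)\le\min\{sw,1\}\le\Phi_s(w)$, so $\phi_0$ is a model for $\Phi_s$. On $[0,d]$, its error is at most $\Phi_s-\Phi\le\epsilon_s$. On $[d,+\infty)$, its error is at most
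\[
1-\Phi(1/s)=\Phi_s(1/s)-\Phi(1/s)\le\epsilon_s .
\]
This proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
For $k=3$, the competitor has to differ from $f$ somewhere beyond $\delta$. If $\phi(0)=0$, $\phi''$ is Lipschitz, and $\phi=f$ on $[\delta,+\infty)$, then $g_3=6\,\phi[0,\delta,\delta,\delta]\le\norm{\phi'''}$.
\end{remark}

\subsection{Smaller error at the same derivatives}\label{sec:sharp2}
Finally, we show that Theorem~\ref{thm:error} is sharp and that it has no analogue for the lower derivatives.

\begin{theorem}\label{thm:sharp2}
Let $\delta>0$.
\begin{itemize}
\item[(a)] For each $c>27/64$, there are a root-like $f$ and a virtuous underestimator $\phi$ of $f$ such that $\norm{\phi'''}\le g_3$ and $\norm{f-\phi}<c\norm{f-g}$.
\item[(b)] For each $c>0$, there are a root-like $f$ and a virtuous underestimator $\phi$ of $f$ such that $\norm{\phi'}\le g_1$, $\norm{\phi''}\le|g_2|$ and $\norm{f-\phi}<c\norm{f-g}$.
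\end{itemize}
In each part, $g$ is the $\delta$-smoothing of $f$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reg}, it suffices to find suitable models for $\Phi_s$ satisfying the corresponding strict inequalities. We let $s\to1^+$ and use
\begin{equation}\label{eq:eps}
\epsilon_s\ge\Phi(s/3)-\Phi(1/3)=\tfrac49(s-1)+O\bigl((s-1)^2\bigr).
\end{equation}

(a) Fix $\theta>0$. The maximum of $u(u-3/4)^2$ on $[0,1]$ is $1/16$. Multiplying this cubic by a cutoff gives a $C^\infty$ function $\omega$ on $[0,+\infty)$, of compact support, that agrees with it on $[0,1]$ and satisfies $0\le\omega\le1/16+\theta$. Put
\[
\alpha:=(1+\theta)(1-s^{-3}),\qquad\phi_0(w):=\Phi(sw)-\alpha\,\omega(sw).
\]
For $s$ near $1$, we have $0<\phi_0'''=6s^3(1-\alpha)<6$ on $[0,1/s)$. Beyond $1/s$, we have $|\phi_0'''|\le\alpha s^3\norm{\omega'''}$, which tends to $0$. So $\norm{\phi_0'''}<6$. The error of $\phi_0$ is at most $\alpha(1/16+\theta)$, and \eqref{eq:eps} gives
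\[
\limsup_{s\to1^+}\frac{\norm{\Phi_s-\phi_0}}{\epsilon_s}\le\frac{27}4(1+\theta)\left(\frac1{16}+\theta\right).
\]
The right-hand side is less than $c$ for small $\theta$.

(b) Put $Y:=2\sqrt{s-1}$ and $\phi_0(w):=\psi_Y(sw)$. This model is concave. By \eqref{eq:psi}, for $s$ near $1$,
\[
\norm{\phi_0'}=s(7-4s)<3,\qquad\norm{\phi_0''}=s^2\bigl(6-8\sqrt{s-1}\bigr)<6 .
\]
Its error is $\frac{32}{27}(s-1)^{3/2}$, which is $o(\epsilon_s)$ by \eqref{eq:eps}.
\end{proof}

\section{Conclusions}\label{sec:concl}
Suppose that a library function is nondecreasing and concave on $[0,+\infty)$, with a nonincreasing third derivative, and that an error tolerance is given. Then no replacement for the cubic can lower the slope by $20\%$, the second derivative by $35\%$, or the third derivative by $41\%$. Larger savings require a larger error, or giving up underestimation. On the other hand, when only the first two derivatives are constrained, there are root-like functions for which another smoothing reduces the error by an arbitrarily large factor.

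Our constants describe the worst case over $f$, and a particular function may allow less improvement. Also, each example in Theorem~\ref{thm:sharp1} is built for a single derivative. It would be interesting to determine the largest factor by which all three derivatives can be reduced together, without increasing the error.

\end{document}
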